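# On Compressive Ensembles of an Indefinite Covariance: What Regularisation is Induced, and Does Averaging Still Help?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging the inverses of many random compressions of a singular covariance gives a well-conditioned precision matrix, and an ensemble of size linear in the dimension is known to suffice. This theory assumes a positive semi-definite input, a property that missing values, bias corrections or privacy noise easily destroy. What does the ensemble compute then? We show that it still induces a ridge regulariser, but the ridge parameter can be a complex number. Under a conditioning assumption, and for large projection dimension, each quadratic form of the ensemble is approximately Cauchy distributed. Its location and scale are the real and imaginary parts of the ridge prediction, and the approximation is uniform over all ensemble sizes. A dichotomy follows. When the ridge parameter is real and stable, order $d/k$ projections from dimension $d$ to dimension $k$ suffice. When it is bounded away from the real axis, the relative spectral norm error is of order $d$ for every ensemble size. The main technical ingredient is a perturbation of the projection that translates the small eigenvalues of the compressed matrix while barely changing the Gaussian measure.

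**Keywords:** Ensemble Learning, Compressive Learning, Random Matrix Theory, Indefinite Matrices, Cauchy Distribution

## 1. Introduction

Many learning methods need the inverse of a covariance matrix estimated from too few observations. One remedy is to compress the estimate with a random projection, invert it in low dimension, map the result back, and average over projections (Marzetta et al., 2011). The same operation arises in ensembles of compressive classifiers (Durrant & Kabán, 2015). Kabán (2017, 2020) showed, under mild conditions, that a number of members linear in the dimension brings this average close to its expectation.

A singular covariance lies on the boundary of the positive semi-definite cone, so an arbitrarily small perturbation can push it outside. Unbiased estimates from incomplete or noisy data are typically indefinite in high dimensions (Loh & Wainwright, 2012), and so are covariances released with additive privacy noise (Dwork et al., 2014). The ensemble can still be run on such an input. One might even hope that it repairs negative eigenvalues as it repairs zero ones. This paper determines when it does.

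To be specific, let $M$ be a real symmetric $d\times d$ matrix of rank $\rho$, and let $1\le k\le\rho-2$. Let $R,R_1,\dots,R_m$ be independent $k\times d$ matrices with i.i.d. $N(0,1/k)$ entries. The finite ensemble, which does not depend on this choice of variance, is

$$\hat{\mathrm{ic}}_{k,m}(M)=\frac1m\sum_{j=1}^m R_j^T(R_jMR_j^T)^{-1}R_j. \tag{1}$$

We ask what the law of (1) is when $M$ has eigenvalues of both signs, and how it depends on $m$.

For $M\succeq0$, each member is asymptotically equivalent to a ridge inverse $(M+\gamma I)^{-1}$ with $\gamma>0$ (Dereziński et al., 2020; LeJeune et al., 2024). In that setting zero lies outside the spectrum of $RMR^T$. For indefinite $M$ it can lie inside. The resulting instability is recognised in work on the Nyström method, which modifies the algorithm to avoid it (Nakatsukasa & Park, 2023; Chen et al., 2026). Seth et al. (2027) give a semi-definite example with $k=\rho=1$ in which an off-diagonal entry is Cauchy, so that averaging fails. To our knowledge, (1) has not been analysed for indefinite inputs.

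The limiting spectrum of $RMR^T$ is classical (Silverstein & Bai, 1995). For positive $M$, anisotropic local laws describe its resolvent down to distance $k^{-1+\epsilon}$ from the real axis (Knowles & Yin, 2017). On the real axis, Aizenman & Warzel (2015) showed that translation invariance forces a Cauchy law, and applied this to scaling limits of random matrices; see also Brouwer (1995). However, a limit theorem for one member says nothing about a large ensemble, which is governed by events of probability $1/m$. We therefore prove an estimate on the characteristic function of one member whose error is *linear in the frequency*. Such an estimate passes through averaging unchanged.

## 2. Technical ingredients

### 2.1. The ridge parameter of an indefinite matrix

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M$, in order of decreasing modulus. For complex $\sigma$, put

$$w_a(\sigma)=\frac{\lambda_a}{\lambda_a+\sigma},\qquad F(\sigma)=\sigma\Big(\frac1k\sum_a w_a(\sigma)-1\Big),\qquad \theta(\sigma)=\frac1k\sum_a|w_a(\sigma)|^2 .$$

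**Lemma 1** *There is exactly one $\gamma\ne0$ with $\operatorname{Im}\gamma\le0$ and $M+\gamma I$ invertible such that*

$$\operatorname{tr}\big[M(M+\gamma I)^{-1}\big]=k\quad\text{and}\quad\theta(\gamma)\le1. \tag{2}$$

*Every non-real solution of the first equation has $\theta=1$.*

For $M\succeq0$ this is the usual positive ridge parameter with $k$ degrees of freedom. We write $\Phi=(M+\gamma I)^{-1}$, and note that $\operatorname{Im}\Phi\succeq0$.

**Definition 2** *For $\kappa\ge1$, the pair $(M,k)$ is $\kappa$-regular if*

$$\frac{|\gamma|}{\kappa}\le|\lambda_a+\gamma|\le\kappa|\gamma|\ \text{ for all }a,\qquad \sum_{a>(1+1/\kappa)k}\lambda_a^2\ge\frac{k|\gamma|^2}{\kappa}. \tag{3}$$

**Remark 3** The first condition asks that $M+\gamma I$ be well conditioned. The second asks that the compression leave out a substantial part of the spectrum. Neither bounds $d/k$, $\rho/k$, or the condition number of $M$ on its range.

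### 2.2. Tools from Gaussian analysis and random matrix theory

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map. For $\operatorname{Im}\phi\ge0$, $\mathrm{Cauchy}(\phi)$ denotes the Cauchy law with location $\operatorname{Re}\phi$ and scale $\operatorname{Im}\phi$, which is a point mass if $\phi$ is real. Its characteristic function is $e^{it\phi}$ for $t\ge0$.

Besides standard concentration inequalities, we use three results.

**(T1)** (Halko et al., 2011, Proposition A.3; the case $k=1$ is elementary.) If $\Gamma$ is a $k\times n$ standard Gaussian matrix with $n\ge k$, then for $u\ge1$,
$$\Pr\Big\{\|\Gamma^\dagger\|\ge \frac{e\sqrt n}{n-k+1}\,u\Big\}\le u^{-(n-k+1)}.$$

**(T2)** (Aizenman et al., 2017, Lemma 2.1.) If $N\ne0$ is real symmetric and $\zeta$ is a standard Gaussian vector, then $\Pr\{\|N\zeta\|\ge u|\zeta^TN\zeta|\}\le C/u$ for $u\ge1$, with $C$ absolute.

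**(T3)** (Meyer's inequality; Nualart, 2006, Section 1.5.) Let $1<p<\infty$, and let $U(R)$ be a $k\times d$ matrix field in the Gaussian Sobolev space $W^{1,p}$. Put $\delta(U)=k\operatorname{tr}(R^TU)-\operatorname{div}U$. Then
$$\mathrm E|\delta(U)|^p\le C_p\,\mathrm E\big(\sqrt k\,\|U\|_F+\|DU\|_F\big)^p .$$
Moreover, $\mathrm E[\partial_U\varphi]=\mathrm E[\varphi\,\delta(U)]$ for smooth $\varphi$ with polynomially bounded gradient, where $\partial_U$ is the derivative along $U$.

## 3. The law of the finite ensemble

Define
$$W=RMR^T,\quad B=RM^2R^T,\quad G(z)=(W-z)^{-1},\quad X(z)=R^TG(z)R,$$
and put $s(z)=k^{-1}\operatorname{tr}G(z)$ and $g(z)=1/s(z)$. Since $\det W$ is a non-zero polynomial in $R$, the matrix $X=X(0)$ exists almost surely. It is the generic term of (1). By rotational invariance we may take $M$ diagonal.

Throughout, $T$ is a deterministic positive semi-definite matrix of trace one, such as $xx^T$ for a unit vector $x$. For $\eta,t\ge0$, put
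$$f(\eta)=\operatorname{tr}[TX(i\eta)],\qquad \psi(t,\eta)=\mathrm E\,e^{itf(\eta)} .$$
Note that $\operatorname{Im}f\ge0$.

### 3.1. Roadmap

We need $\psi(t,0)$, and we reach it by decreasing $\eta$. Lemma 4 gives a priori bounds on the spectrum of $W$. Lemma 5 shows that $f(\eta)$ is close to $\operatorname{tr}(T\Phi)$ down to $\eta=L/k$, where $L$ is a large constant. Below that scale $f(\eta)$ stops concentrating, but Lemma 6 shows that $\psi$ hardly changes. Section 4 works out the resulting phase diagram in an example.

### 3.2. Splitting the problem by scale

In this subsection and in the proofs, regular pairs are scaled so that $|\gamma|=1$. Constants depend only on $\kappa$ and on their subscripts, and $k$ is taken large in terms of the same parameters. We write $Y\lesssim\alpha$ if $(\mathrm E|Y|^p)^{1/p}\le C_p\alpha$ for every $p$. By the inequalities of Minkowski and Hölder, such bounds can be added and multiplied.

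Let $n(\tau,\eta)$ count the eigenvalues of $W$ in $[\tau-\eta,\tau+\eta]$, and let $\ell=\log_+(\|W^{-1}\|/k)$.

**Lemma 4** *(i) For every $M$, we have $\mathrm E\|B^{-1}\|^{4/3}<\infty$, and all moments of $\ell$ are finite.*

*(ii) For a regular pair, $\|RM\|,\|B^{-1}\|,\ell\lesssim1$. Moreover, $n(\tau,\eta)\lesssim k\eta$ and $\operatorname{Im}s(\tau+i\eta)\lesssim1$ for all real $\tau$ and all $\eta\ge1/k$.*

**Lemma 5** *For a regular pair, $f(\eta)\lesssim1$ for all $\eta\ge1/k$. For each $\epsilon>0$ there is $\eta_0=\eta_0(\epsilon,\kappa)\in(0,1]$ such that, for $|\tau|\le\eta_0$, $1/k\le\eta\le\eta_0$ and every $p$,*

$$\Pr\{|g(\tau+i\eta)-\gamma|>\epsilon\}\le C_{p,\epsilon}(k\eta)^{-p}, \tag{4}$$

$$\mathrm E|f(\eta)-\operatorname{tr}(T\Phi)|\le\epsilon+C_\epsilon/(k\eta). \tag{5}$$

**Lemma 6** *Let $\omega(\eta)=\sup_{t>0}|\psi(t,0)-\psi(t,\eta)|/t$.*

*(i) For every $M$, $\omega(\eta)\to0$ as $\eta\downarrow0$.*

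*(ii) For a regular pair and $L\ge1$, $\omega(L/k)\le CL/\sqrt{\log k}$.*

The gain in Lemma 6 is only $\sqrt{\log k}$, so it is essential that Lemma 5 loses no logarithms.

### 3.3. Main results

The first result identifies the infinite ensemble at a fixed $k$, with no regularity assumption.

**Theorem 7** *For every symmetric $M$ and $k\le\rho-2$, the complex matrix*
$$\mathrm{ic}_k(M)=\lim_{\eta\downarrow0}\mathrm E\big[R^T(RMR^T-i\eta)^{-1}R\big]$$
*exists. As $m\to\infty$, $\operatorname{tr}[T\,\hat{\mathrm{ic}}_{k,m}(M)]$ converges in distribution to $\mathrm{Cauchy}(\operatorname{tr}[T\,\mathrm{ic}_k(M)])$. If $M$ is semi-definite, then $\mathrm{ic}_k(M)=\mathrm EX$. If $M$ is indefinite, then $\operatorname{Im}\mathrm{ic}_k(M)\succ0$.*

A single eigenvalue of the wrong sign, however small, thus breaks the law of large numbers in every direction. Our main result gives the size of this effect, for all ensemble sizes at once.

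**Theorem 8 (Complex ridge law)** *For all $\kappa\ge1$ and $\epsilon>0$ there is $k_0$ with the following property. For every $\kappa$-regular pair with $k\ge k_0$, every $T$, every $m\ge1$ and every $t\ge0$,*

$$\Big|\,\mathrm E\exp\big(it\operatorname{tr}[T\,\hat{\mathrm{ic}}_{k,m}(M)]\big)-\exp\big(it\operatorname{tr}[T(M+\gamma I)^{-1}]\big)\Big|\le\frac{\epsilon\,t}{|\gamma|}. \tag{6}$$

*Moreover, $\|\mathrm{ic}_k(M)-(M+\gamma I)^{-1}\|\le2\epsilon/|\gamma|$.*

We now return to the spectral norm. By Theorem 7 the expected error is infinite for indefinite $M$, so we measure the error in probability. Under (3), $\|\Phi\|$ is of order $1/|\gamma|$.

**Theorem 9 (Required ensemble size)** *There are $c,C>0$, depending only on $\kappa$, such that the following hold for every $\kappa$-regular pair.*

*(a) Suppose $\theta(\gamma)\le1-1/\kappa$, so that $\gamma$ is real. If $\epsilon\in(0,1)$, $k\ge k_0(\kappa,\epsilon)$ and $m\ge Cd/(k\epsilon^2)$, then*
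$$\Pr\big\{\|\hat{\mathrm{ic}}_{k,m}(M)-\Phi\|>\epsilon/|\gamma|\big\}\le3me^{-ck}.$$

*(b) Suppose $|\operatorname{Im}\gamma|\ge|\gamma|/\kappa$ and $k\ge k_0(\kappa)$. For every $m\ge1$, every $u\ge1$ and every deterministic matrix $A$,*
$$\Pr\Big\{\|\hat{\mathrm{ic}}_{k,m}(M)-A\|\ge\frac{ud}{|\gamma|}\Big\}\ge\frac cu,\qquad \Pr\Big\{\|\hat{\mathrm{ic}}_{k,m}(M)\|\ge\frac{ud}{|\gamma|}\Big\}\le\frac Cu .$$

Part (a) is informative once $k$ exceeds a large multiple of $\log d$. It extends the linear growth found by Kabán (2017) to indefinite inputs. Under (b), no ensemble improves on a single member by more than a constant factor.

**Remark 10** In case (b) the members still carry information that the mean fails to extract. Write $\gamma=\alpha-i\beta$, and let $X_j$ be the terms of (1). By (6) with $m=1$, as $k,m\to\infty$ the sample *median* of $x^TX_1x,\dots,x^TX_mx$ approaches
$$x^T(M+\alpha I)\big((M+\alpha I)^2+\beta^2I\big)^{-1}x$$
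in probability, on the scale $1/|\gamma|$. The matrix here is the Tikhonov-regularised inverse of $M+\alpha I$.

All proofs are in the Appendix.

## 4. A worked demonstration

Let $M$ have $\rho_+$ eigenvalues equal to $1$, $\rho_-$ eigenvalues equal to $-b<0$, and any number of zeros. Equation (2) becomes
$$k\gamma^2+\big(k(1-b)-\rho_++b\rho_-\big)\gamma+b(\rho-k)=0 .$$
Its discriminant is $(1+b)^2(k-k_-)(k-k_+)$, where
$$k_\pm=\frac{(\sqrt{\rho_+}\pm\sqrt{b\rho_-})^2}{1+b}.$$

Fix $b$ and the ratios $\rho_\pm/k$, with $k<\rho$. Then $\gamma$ is fixed, and the pair is regular with $\kappa$ independent of $k$ and $d$. For $k_-<k<k_+$, Theorem 9(b) applies. For $k\notin[k_-,k_+]$ the roots are real and simple. Hence $F'(\gamma)=\theta(\gamma)-1\ne0$, and Theorem 9(a) applies.

For $b=1$ the window of failure is $|k-\rho/2|<\sqrt{\rho_+\rho_-}$. It is centred on $k=\rho/2$, the choice reported to work well for semi-definite inputs (Durrant & Kabán, 2015).

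For instance, if $b=1$ and $\rho_-=\rho/10$, the window is $0.2<k/\rho<0.8$. At $k=\rho/10$ we find $\gamma=4+\sqrt7$, and the ensemble returns a positive definite precision matrix with high probability. At $k=\rho/2$ we find $\gamma=0.8-0.6i$. The limiting Cauchy laws of $x^T\hat{\mathrm{ic}}_{k,m}(M)x$ are then as follows, whatever $m$ is.

| Eigenvalue of $M$ along $x$ | Location | Scale |
|---|---|---|
| $1$ | $1/2$ | $1/6$ |
| $0$ | $4/5$ | $3/5$ |
| $-1$ | $-1/2$ | $3/2$ |

## 5. Conclusions and future work

A compressive ensemble applied to an indefinite covariance is governed by one root of a scalar equation. If this root is real and stable, averaging works much as in the semi-definite case. If it is not real, its imaginary part sets a noise level that no ensemble size reduces.

Our threshold $k_0$ comes from a compactness argument and a logarithmic gain, and a practical rate would be valuable. Theorem 8 covers the transition between the two regimes, but Theorem 9 does not. We have also identified only the laws of positive functionals, and the joint law of the entries remains open.

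## Appendix: Proofs

### A.1. Proof of Lemma 1

From $F(\sigma)=-\sigma+k^{-1}\sum_a\big(\lambda_a-\lambda_a^2/(\lambda_a+\sigma)\big)$ we obtain

$$F(\sigma)-F(\sigma')=-(\sigma-\sigma')\Big(1-\frac1k\sum_aw_a(\sigma)w_a(\sigma')\Big),\qquad \operatorname{Im}F(\sigma)=-(1-\theta(\sigma))\operatorname{Im}\sigma. \tag{7}$$

The second identity gives the last claim of the lemma.

Let $\sigma,\sigma'$ lie in the closed lower half-plane, with $\theta(\sigma),\theta(\sigma')\le1$. The large bracket in (7) then has real part at least $\frac1{2k}\sum_a|w_a(\sigma)-\overline{w_a(\sigma')}|^2$. Since $|\sigma-\overline{\sigma'}|\ge|\sigma-\sigma'|$,

$$|F(\sigma)-F(\sigma')|\ge\frac{|\sigma-\sigma'|^3}{2k}\sum_a\frac{\lambda_a^2}{|\lambda_a+\sigma|^2|\lambda_a+\sigma'|^2}. \tag{8}$$

This proves uniqueness.

For existence, fix $\eta>0$. The map $\sigma\mapsto\sigma+F(\sigma)-i\eta$ sends $\{\operatorname{Im}\sigma\le-\eta\}$ continuously into a bounded subset of itself, so it has a fixed point $\sigma_\eta$. Then $F(\sigma_\eta)=i\eta$, and $\theta(\sigma_\eta)<1$ by (7). As $\eta\downarrow0$, these points stay bounded because $F(\sigma)\sim-\sigma$ at infinity. They stay away from the poles, where $\theta\to\infty$, and from $0$, where $\theta\to\rho/k>1$. Any limit point solves (2). ∎

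### A.2. Proof of Lemma 4

**(i)** Applying (T1) to the first $\rho$ columns of $R$ gives $\Pr\{\|B^{-1}\|>u\}=O(u^{-3/2})$.

For $\ell$ we adapt the argument of Aizenman et al. (2017). Let $\xi^T$ be the first row of $R$, let $R'$ consist of the other rows, and put $W'=R'MR'^T$. The matrix $N=M-MR'^TW'^{-1}R'M$ is independent of $\xi$, and is non-zero since $\rho\ge k$. For $K=MR^TW^{-1}$, block inversion gives $Ke_1=N\xi/(\xi^TN\xi)$. By (T2),
$$\Pr\{\|Ke_1\|\ge u\sqrt k\}\le C/u .$$

The law of $K$ is invariant under right multiplication by orthogonal matrices. A uniform unit vector $v$ satisfies $\|Kv\|\ge c\|K\|/\sqrt k$ with probability at least $1/2$. Hence $\Pr\{\|K\|\ge uk\}\le C/u$, with $C$ absolute. Finally, $K^TK=W^{-1}BW^{-1}$, so
$$\|W^{-1}\|\le\|K\|\,\|B^{-1}\|^{1/2}.$$
This proves (i). It also reduces $\ell\lesssim1$ in (ii) to $\|B^{-1}\|\lesssim1$.

**(ii)** By (2) and (3), $\|M\|\le\kappa+1$ and $\operatorname{tr}M^2\le\kappa^2k$. The equation $F(\gamma)=0$ then gives $|\operatorname{tr}M|\le Ck$. Bernstein's inequality on a net of the unit sphere of $\mathbb R^k$ yields

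$$\Pr\{\|W\|+\|B\|>Cu\}\le e^{-ku},\qquad u\ge1. \tag{9}$$

In particular, $\|RM\|\lesssim1$.

Put $n=\lceil(1+1/\kappa)k\rceil\le2k$ and $c_0=1/(6\kappa)$. There are $n$ disjoint sets of indices, each with $\sum\lambda_a^2\ge c_0$. Indeed, if $\lambda_n^2\ge c_0$ we take singletons, and otherwise we group the terms of the sum in (3) greedily. Thus $B/c_0$ dominates a convex combination of matrices distributed as $\Gamma\Gamma^T/k$, with $\Gamma$ as in (T1). Convexity of $\lambda_{\min}(\cdot)^{-p}$ gives $\|B^{-1}\|\lesssim1$.

To count eigenvalues we follow Erdős et al. (2009). Delete row $j$ of $R$, call it $\xi^T$, and use primes for the objects built from the other rows. Let $\Pi$ be the spectral projection of $W'$ for $[\tau-\eta,\tau+\eta]$. By interlacing, its rank satisfies $n'\ge n(\tau,\eta)-1$. The Schur complement formula at $z=\tau+i\eta$ gives
$$|G_{jj}|^{-1}\ge\|\Pi R'M\xi\|^2/(2\eta).$$

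Given $R'$, the vector $R'M\xi$ is $N(0,B'/k)$. Also $\mathrm E(\chi^2_{n'})^{-p}\le(2/n')^p$ for integers $p\le n'/4$. Therefore, on $\{n'\ge4pk\eta\}$,
$$\mathrm E\big[|G_{jj}|^p\mid R'\big]\le\big(4k\eta\|B'^{-1}\|/n'\big)^p\le\|B'^{-1}\|^p\le\|B^{-1}\|^p .$$

Since $n(\tau,\eta)/(2k\eta)\le\operatorname{Im}s\le k^{-1}\sum_j|G_{jj}|$, the ratio $n(\tau,\eta)/(k\eta)$ is bounded in $L^p$ on the event $\{n(\tau,\eta)\ge4pk\eta+1\}$. Off this event it is at most $4p+1$. Hence $n(\tau,\eta)\lesssim k\eta$, and
$$\operatorname{Im}s\le\sum_{j\ge0}4^{1-j}\,\frac{n(\tau,2^j\eta)}{k\eta}\lesssim1. \qquad∎$$

### A.3. Proof of Lemma 5

We use the usual scheme for local laws: a self-consistent equation, followed by continuity in $\eta$.

**Step 1: the equation.** For $r\le1$, let
$$\mathcal D_r=\{\sigma:\ |\sigma|\le1/r,\ \min_a|\lambda_a+\sigma|\ge r\}.$$
Let $z=\tau+i\eta$, and suppose $\operatorname{Im}s(z)\lesssim\alpha$. We claim that, with constants depending on $r$,

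$$\mathbf 1\{g\in\mathcal D_r\}\,|F(g)-z|\lesssim\frac{\sqrt\alpha}{k\sqrt\eta}+\frac{\alpha}{k\eta}. \tag{10}$$

Fix $\sigma\in\mathcal D_{r/2}$, and set $Y=M(M+\sigma)^{-1}$ and $U=GRY$. Then
$$DU[H]=GHY-GHMR^TGRY-GRMH^TGRY .$$
Taking the trace of this linear map gives
$$Z(\sigma):=\frac1k\operatorname{tr}\big(Y[(I+sM)X(z)-sI]\big)=\frac{\delta(U)-\operatorname{tr}(MR^TG^2RY)}{k^2}.$$

We have $\|RY\|\lesssim1$, $\|Y\|_F\le C\sqrt k$ and $\|G\|_F^2=k\operatorname{Im}s/\eta$. Moreover,
$$\|U\|_F\le\|G\|_F\|RY\|,\qquad\|DU\|_F\le\|G\|_F\|Y\|_F+2\|G\|_F^2\|RM\|\|RY\| .$$
By (T3), $Z(\sigma)$ obeys the bound in (10). As $Z$ is holomorphic, $\sup_{\mathcal D_r}|Z|$ is at most $C_r$ times the integral of $|Z|$ over $\mathcal D_{r/2}$, so it obeys the same bound.

We may therefore put $\sigma=g$. Since $k^{-1}\operatorname{tr}(MX(z))=1+zs$, we find $Z(g)=s^2(z-F(g))$. This proves (10). By Lemma 4, its right-hand side may be replaced by $1/(k\eta)$ when $1/k\le\eta\le1$.

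**Step 2: selecting the root.** Assume $\epsilon\le1/(4\kappa)$. Over all regular pairs, the functions $\zeta\mapsto F(\gamma+\zeta)$ are holomorphic on $|\zeta|<1/(2\kappa)$, and uniformly bounded there by (7). As $\theta(\gamma-iy)\le1$ for $y>0$, (8) and (3) give $|F(\gamma-iy)|\ge cy^3$ for small $y>0$. Thus no locally uniform limit of these functions vanishes identically, and each limit has isolated zeros. By Montel's theorem, there is $c_\epsilon>0$ such that each regular pair admits a radius $r\in[c_\epsilon,\epsilon]$ with

$$|F(\sigma)|\ge c_\epsilon\quad\text{whenever }r/2\le|\sigma-\gamma|\le r. \tag{11}$$

Take $\eta_0\le c_\epsilon/4$, and start at $z_0=\tau+i\eta_0$. There $\operatorname{Im}g\le-\eta_0$. By (9), $|g|\le1/\operatorname{Im}s\le C/\eta_0$ with probability at least $1-e^{-k}$. So (10) gives $|F(g)-z_0|<\eta_0/2$, except with probability $O(k^{-p})$. Then $\theta(g)<1$ by (7), and (8) gives
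$$|g-\gamma|^3\le C\eta_0(2+|g-\gamma|)^2 .$$
For $\eta_0$ small in terms of $\epsilon$ and $\kappa$, this forces $|g(z_0)-\gamma|\le r/2$.

Now descend through the heights $\eta_j=\min\{\eta_0,(1+r/4)^j\eta\}$. Since $|\partial_\eta\log g|\le1/\eta$, the bound $|g-\gamma|\le r/2$ at one height implies $|g-\gamma|\le r$ at the next. By (11), this improves to $r/2$ unless $|F(g)-z|\ge c_\epsilon/2$. By (10), that exception has probability at most $C_{p,\epsilon}(k\eta_j)^{-p}$. Summing the geometric series proves (4).

**Step 3: entries.** Let $S$ be a pair of indices. Write $R_S$ for the corresponding columns of $R$, and $X_S,M_S,\Phi_S$ for the principal $2\times2$ blocks. At $z=i\eta$, put
$$Q=R_S^T(W-R_SM_SR_S^T-z)^{-1}R_S .$$
The resolvent identity gives $(I+QM_S)X_S=Q$.

The resolvent inside $Q$ is independent of $R_S$, and by interlacing its normalised trace is within $C/(k\eta)$ of $s$. Moment bounds for Gaussian quadratic forms therefore give $\|Q-sI\|\lesssim(k\eta)^{-1/2}$. By (3), the map $Q\mapsto(I+QM_S)^{-1}Q$ is uniformly Lipschitz near $\gamma^{-1}I$, where it equals $\Phi_S$. After decreasing $\eta_0$, (4) yields

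$$\Pr\{\|X_S(i\eta)-\Phi_S\|>\epsilon\}\le C_{p,\epsilon}(k\eta)^{-p},\qquad1/k\le\eta\le\eta_0 . \tag{12}$$

Next, $\|\partial_\eta X_S\|\le\|GR_S\|^2\le\|X_S\|/\eta$, so $\eta\|X_S(i\eta)\|$ is non-decreasing in $\eta$. Let $\eta_*$ be the value of $\eta_0$ for $\epsilon=1$. Applying (12) at height $u\eta$ gives
$$\Pr\{\|X_S(i\eta)\|>(\kappa+1)u\}\le C_pu^{-p},\qquad1\le u\le\eta_*/\eta .$$
Beyond this range, use $\|X_S\|\le\|R_S\|^2/\eta$ and Cauchy–Schwarz. We conclude that $\|X_S(i\eta)\|\lesssim1$ for all $\eta\ge1/k$. Together with (12), this shows that each entry of $X(i\eta)-\Phi$ has $L^2$ norm at most $\epsilon+C_\epsilon/(k\eta)$ for $1/k\le\eta\le\eta_0$.

**Step 4: general $T$.** For a diagonal sign matrix $D$, replacing $R$ by $RD$ preserves its law and turns $X(z)$ into $DX(z)D$. Take the signs at random. Hypercontractivity of Rademacher chaos and $\|T\|_F\le1$ give, for $p\ge2$,
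$$\Big\|\sum_{a\ne b}T_{ab}X_{ab}(z)\Big\|_{L^p}\le C_p\max_{a\ne b}\|X_{ab}(z)\|_{L^p}.$$
The diagonal part of $f$ is a convex combination of the $X_{aa}(z)$. Step 3 now gives $f(\eta)\lesssim1$ and, after renaming $\epsilon$, (5). ∎

### A.4. Proof of Lemma 6

Let $h:\mathbb R\to[0,1]$ be either identically one, or smooth with compact support. Define
$$V=\tfrac12\,h(W)B^{-1}RM .$$
This field is chosen so that $\partial_VW=VMR^T+RMV^T=h(W)$. It is smooth outside an algebraic set of codimension $\rho-k+1\ge3$. Hence it lies in $W^{1,p}$ as soon as $V$ and $DV$ lie in $L^p$.

Differentiation gives $\partial_\eta f=i(\mathcal E-\partial_Vf)$, where $G=G(i\eta)$ and
$$\mathcal E=2\operatorname{tr}(TV^TGR)+\operatorname{tr}\big(TR^T(I-h(W))G^2R\big).$$
By (T3),
$$\partial_\eta\psi=-t\,\mathrm E[\mathcal Ee^{itf}]-i\,\mathrm E[\delta(V)(e^{itf}-1)].$$
Since $\operatorname{Im}f\ge0$, we have $|e^{itf}|\le1$ and $|e^{itf}-1|\le t|f|$. Therefore

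$$\omega(y)\le\mathrm E\int_0^y\big(|\delta(V)|\,|f|+|\mathcal E|\big)\,d\eta . \tag{13}$$

The first term of $\mathcal E$ is at most $2\|V\|\|GRT^{1/2}\|_F$ in modulus. Here $\|V\|\le\|B^{-1}\|^{1/2}$ and $\|GRT^{1/2}\|_F^2=\operatorname{Im}f/\eta$.

For $\eta\le1/k$, write $f(\eta)=\sum_jc_j/(\mu_j-i\eta)$, where the $\mu_j$ are the eigenvalues of $W$ and $c_j\ge0$. Put $q(\eta)=2+\|G(i\eta)\|/k$. Then $|\mu_j-i/k|\le(q-1)|\mu_j-i\eta|$, so $|f(\eta)-f(1/k)|\le(q-1)\operatorname{Im}f(1/k)$. It follows that

$$|f(\eta)|\le q\,|f(1/k)|,\qquad\|G(i\eta)RT^{1/2}\|_F\le q\sqrt{k|f(1/k)|},\qquad\int_0^{1/k}q\,d\eta\le\frac{3+\ell}{k}. \tag{14}$$

The last bound uses $\|G(i\eta)\|\le\min\{1/\eta,\|W^{-1}\|\}$.

**(i)** Take $h\equiv1$, and let $P=MR^TB^{-1}RM$, an orthogonal projection. Then
$$2DV[H]=B^{-1}HM(I-P)-B^{-1}RM\,(HM)^TB^{-1}RM .$$
Thus $\|DV\|_F\le C_{M,k}\|B^{-1}\|$, and $\delta(V)\in L^{4/3}$ by Lemma 4(i). Both $f(1/k)$ and $\ell$ have all moments. By (14), the right-hand side of (13) is finite at $y=1/k$, so it tends to zero as $y\downarrow0$.

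**(ii)** We spread the translation over logarithmically many scales, as in arguments of Mermin–Wagner type (Pfister, 1981). Let $J=\lfloor\frac14\log k\rfloor$ and $h(\mu)=\chi(J^{-1}\log|\mu|)$, with $h(0)=1$. Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$.

Divide the line into the shells $\mathcal S_j=\{e^{-j-1}<|\mu|\le e^{-j}\}$ for integers $j<J$, and $\mathcal S_J=\{|\mu|\le e^{-J}\}$. By Lemma 4, the number of eigenvalues in $\mathcal S_j$ is $\lesssim ke^{-j}$. On $\mathcal S_j$ we have $h=0$ if $j<0$, and $h\le C(j+1)/J$ otherwise. So $\|h(W)\|_F^2\lesssim k/J^2$.

For $\mu\in\mathcal S_l$ and $\mu'\in\mathcal S_j$ with $l\le j$, the divided difference $(h(\mu)-h(\mu'))/(\mu-\mu')$ vanishes if $j<0$. Otherwise its modulus is at most $Ce^l(1+j-l)/J$. This follows from the mean value theorem when $j\le l+1$, and from $|\mu-\mu'|\ge ce^{-l}$ when $j>l+1$. The derivative of $W\mapsto h(W)$ multiplies entries in the eigenbasis by these divided differences. Hence
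$$\|Dh(W)\|_F^2\lesssim\frac{k^2}{J^2}\sum_{j=0}^J\sum_{l\le j}e^{l-j}(1+j-l)^2\le\frac{Ck^2}{J}.$$

The product rule, the formula in (i), Lemma 4 and $\|M\|_F\le C\sqrt k$ now give $\|V\|_F\lesssim\sqrt k/J$ and $\|DV\|_F\lesssim k/\sqrt J$. By (T3),

$$\delta(V)\lesssim k/\sqrt{\log k}. \tag{15}$$

The second term of $\mathcal E$ has modulus at most $e^{2J}\|RT^{1/2}\|_F^2\lesssim\sqrt k$. By Lemma 5, $f\lesssim1$ and $\mathcal E\lesssim\sqrt k$ for $\eta\ge1/k$. Using (14) for smaller $\eta$, we get
$$\int_0^{L/k}|f|\,d\eta\lesssim\frac Lk,\qquad\int_0^{L/k}|\mathcal E|\,d\eta\lesssim\frac L{\sqrt k}.$$
Substituting these bounds and (15) into (13) completes the proof. ∎

### A.5. Proof of Theorem 7

By Lemma 6(i), the quotient $(\psi(t,\eta)-1)/(it)$ converges as $\eta\downarrow0$, uniformly in $t>0$. For fixed $\eta>0$ it tends to $\mathrm Ef(\eta)$ as $t\downarrow0$. So both iterated limits exist and agree. The matrices $T$ span the symmetric matrices, so $\mathrm{ic}_k(M)$ exists, and
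$$\psi(t,0)=1+it\operatorname{tr}[T\,\mathrm{ic}_k(M)]+o(t)\qquad(t\downarrow0).$$
The ensemble has characteristic function $\psi(t/m,0)^m$, which gives the Cauchy limit.

If $M$ is semi-definite, then $\|W^{-1}\|\le\|M\|\|B^{-1}\|$, and dominated convergence gives $\mathrm{ic}_k(M)=\mathrm EX$.

Let $M$ be indefinite, and let $x\ne0$. The vectors $\xi$ with $\xi^TM\xi=0$ and $M\xi\ne0$ span $\mathbb R^d$, so one of them has $\xi^Tx\ne0$. On $(M\xi)^\perp$ the quadratic form of $M$ has rank at least $\rho-2\ge k-1$. We can therefore complete $\xi^T$ to a matrix $R_0$ for which $W=0\oplus W'$ with $W'$ invertible.

Near $R_0$, the zero eigenvalue continues to a smooth simple eigenvalue $\mu(R)$, whose gradient at $R_0$ is $2e_1(M\xi)^T\ne0$. Its unit eigenvector $v$ satisfies $(v^TRx)^2\ge c>0$ nearby. Using $\mu$ as a local coordinate,
$$\mathrm E\operatorname{Im}x^TX(i\eta)x\ge c'\int_{-c'}^{c'}\frac{\eta\,d\mu}{\mu^2+\eta^2}$$
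for some $c'>0$ independent of $\eta$. The right-hand side has a positive limit as $\eta\downarrow0$. ∎

### A.6. Proof of Theorem 8

Put $\phi=\operatorname{tr}(T\Phi)$. The function $z\mapsto e^{itz}$ is $t$-Lipschitz on the closed upper half-plane. So Lemmas 5 and 6 give, for fixed $L$ and large $k$,
$$|\psi(t,0)-e^{it\phi}|\le t\Big(\frac\epsilon3+\frac{C_\epsilon}L+\frac{CL}{\sqrt{\log k}}\Big).$$
Choose $L$, and then $k_0$, so that the bracket is at most $\epsilon$. Both terms on the left have modulus at most one. Therefore
$$|\psi(t/m,0)^m-e^{it\phi}|\le m\,|\psi(t/m,0)-e^{it\phi/m}|\le\epsilon t ,$$
which is (6).

Dividing the case $m=1$ by $t$ and letting $t\downarrow0$ gives $|x^T(\mathrm{ic}_k(M)-\Phi)x|\le\epsilon$ for all real unit vectors $x$. The norm bound follows by treating real and imaginary parts separately. ∎

### A.7. Proof of Theorem 9(a)

**A spectral gap.** Choose $\epsilon_1=\epsilon_1(\kappa)\le1/(4\kappa)$ such that $\theta\le1-1/(2\kappa)$ on the disc $|\sigma-\gamma|\le\epsilon_1$. Let $\eta_0$ be the corresponding constant of Lemma 5. Take $z=\tau+i\eta$ with $|\tau|\le\eta_0$ and $\eta=k^{-2/3}$.

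By (4), $g(z)$ lies in this disc except with probability $O(k^{-p})$ for every $p$. On the exceptional event we use $\operatorname{Im}s\le k$. Inside the disc, (7) gives $\operatorname{Im}s\le C(\eta+|F(g)-z|)$. By (10), a bound $\operatorname{Im}s\lesssim\alpha$ with $\alpha\le1$ therefore improves to
$$\operatorname{Im}s\lesssim k^{-2/3}+\alpha k^{-1/3}.$$
Two applications, starting from $\alpha=1$, yield $\operatorname{Im}s\lesssim k^{-2/3}$.

An eigenvalue within $\eta$ of $\tau$ would force $\operatorname{Im}s\ge k^{-1/3}/2$. By Markov's inequality, a union bound over a grid of $\tau$, and (9), the event $\{\|W^{-1}\|\le1/\eta_0,\ \|RM\|\le C_1\}$ has probability at least $1/2$ for some constant $C_1$. A neighbourhood of this event of constant Frobenius radius lies in
$$\Omega=\{\|W^{-1}\|\le2/\eta_0,\ \|RM\|\le2C_1\}.$$
Gaussian concentration gives $\Pr(\Omega^c)\le e^{-ck}$.

**Averaging.** Fix a unit vector $x$, and let $Y=x^TXx\,\mathbf 1_\Omega$. By the resolvent identity, $Y$ is bounded and $C$-Lipschitz in $R$ on $\Omega\cap\{\|Rx\|\le2\}$. This set has probability at least $1-2e^{-ck}$. Apply Gaussian concentration to a Lipschitz extension for bounded deviations, and use $|Y|\le C\|Rx\|^2$ for large ones. This gives
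$$\Pr\{|Y-\mathrm EY|>u\}\le Ce^{-ck\min(u^2,u)} .$$
Hence $\mathrm Ee^{t(Y-\mathrm EY)}\le e^{Ct^2/k}$ for $|t|\le ck$. Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^d$ shows that, with probability at least $1-2e^{-d}$,
$$\Big\|\frac1m\sum_jX_j\mathbf 1_{\Omega}(R_j)-\mathrm E[X\mathbf 1_\Omega]\Big\|\le C\Big(\sqrt{\frac d{mk}}+\frac d{mk}\Big)\le\frac\epsilon2 .$$

Since $\Phi$ is real, (6) with $m=1$ shows that $x^TXx-x^T\Phi x\to0$ in probability, uniformly in $x$ and in the regular pair. As $Y$ concentrates about its mean, $\|\mathrm E[X\mathbf 1_\Omega]-\Phi\|\le\epsilon/2$ for large $k$. Finally, all the $R_j$ lie in $\Omega$ except with probability $me^{-ck}$, and $d\ge k$. ∎

### A.8. Proof of Theorem 9(b)

Write $\hat X=\hat{\mathrm{ic}}_{k,m}(M)$.

**Upper bound.** By (6), for a unit vector $x$ the characteristic function of $x^T\hat Xx$ is within $C|t|$ of $1$. The truncation inequality and polarisation give $\Pr\{|x^T\hat Xy|\ge u\}\le C/u$ for all unit vectors $x,y$.

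Now draw $x,y$ independently and uniformly. By the Paley–Zygmund inequality, conditionally on $\hat X$ we have $|x^T\hat Xy|\ge\|\hat X\|_F/(2d)$ with probability at least $c$. Hence

$$\Pr\{\|\hat X\|_F\ge ud\}\le C/u\qquad\text{for all }u>0\text{ and }m\ge1. \tag{16}$$

**Small eigenvalues of $W$.** We have $\operatorname{Im}(1/\gamma)\ge1/\kappa$. By (4), there is a constant $L_0$ such that $\operatorname{Im}s(iL_0/k)\ge1/(2\kappa)$ with probability at least $3/4$. By Lemma 4 and a dyadic decomposition, the eigenvalues outside $[-L/k,L/k]$ contribute $\lesssim L_0/L$ to this quantity. So for a constant $L\ge1$,
$$\Pr\{n(0,L/k)\ge1\}\ge1/2 .$$

Fix $\eta\le1/k$, and a smooth function $\beta$ with $\mathbf 1_{[-1/2,1/2]}\le\beta\le\mathbf 1_{[-1,1]}$. For $|\tau|\le2L/k$, put
$$\varphi_\tau=1-\det\big(I-\beta((W-\tau)/\eta)\big).$$
Then $\mathbf 1\{n(\tau,\eta/2)\ge1\}\le\varphi_\tau\le\mathbf 1\{n(\tau,\eta)\ge1\}$. Hence the average of $\mathrm E\varphi_\tau$ over $|\tau|\le2L/k$ is at least $k\eta/(8L)$.

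The field $V$ of Lemma 6(ii) moves the eigenvalues in $[-e^{-J},e^{-J}]$ at unit speed, so $\partial_\tau\varphi_\tau=-\partial_V\varphi_\tau$. By (T3) and (15), the total variation of $\tau\mapsto\mathrm E\varphi_\tau$ on $|\tau|\le2L/k$ is at most
$$\mathrm E\big[|\delta(V)|\cdot2\eta\,n(0,3L/k)\big]\le CLk\eta/\sqrt{\log k}.$$
For large $k$, independently of $\eta$, we conclude that $\mathrm E\varphi_0\ge k\eta/(16L)$. Thus $\Pr\{\|W^{-1}\|\ge uk\}\ge c/u$ for all $u\ge1$.

**Lower bound.** The matrix $X$ depends only on the row space of $R$, so it is independent of $Y=(d/k)\|(RR^T)^{-1}\|$. By (3), $d>(1+1/\kappa)k$, so $Y\lesssim1$ by (T1). Also $\|W^{-1}\|/k\le Y\|X\|/d$. Using (16) with $m=1$, we get for any $K\ge1$,
$$\frac cu\le\Pr\{\|X\|\ge ud/K\}+\frac Cu\,\mathrm E[Y\mathbf 1\{Y>K\}].$$
A large constant $K$ gives $\Pr\{\|X\|\ge ud\}\ge c/u$ for $u\ge1$. Together with (16), this yields $\Pr\{\|X-X'\|>ud\}\ge c/u$, where primes now denote independent copies.

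The differences $X_j-X_j'$ are independent and symmetrically distributed. By Lévy's inequality,
$$\Pr\{\|\hat X-\hat X'\|>2ud\}\ge\tfrac12\Pr\big\{\max_j\|X_j-X_j'\|>2umd\big\}\ge\tfrac12\Big(1-\big(1-\tfrac c{um}\big)^m\Big)\ge\frac{c'}u .$$
The left-hand side is at most $2\Pr\{\|\hat X-A\|\ge ud\}$. ∎
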